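# Sharp Worst-Case Loss of Contour Certificates for Linear Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osinenko's certified pole-box test proves an estimate $\|e^{tA}\|\le Ce^{-\alpha t}$ by enclosing the eigenvalues in disjoint contours and charging each contour its length times its largest resolvent norm. This work determines how far the best constant obtainable in this way can exceed the true overshoot. For $n\times n$ matrices with spectrum in $\operatorname{Re}z<-\alpha$, in the Euclidean norm, the worst ratio is $n^{1/4}e^{\pi\sqrt n}$ up to absolute factors. Explicit real systems with no overshoot already lose a factor of order at least $e^{\pi\sqrt n}$. If the resolvent is instead bounded separately on each edge of the contours, the worst ratio lies between $n$ and $8en$. The last upper bound holds even relative to the Kreiss constant, which gives a form of the Kreiss matrix theorem with fixed contours inside the stability region.

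## 1 Introduction

### 1.1 Contour Certificates

Let the spectrum of $A\in\mathbb C^{n\times n}$ lie in $\operatorname{Re}z<-\alpha$, where $\alpha>0$. The certified pole-box test [Osi26, Theorem 10.4] uses disjoint polygons $\Gamma_1,\dots,\Gamma_s$ in $\operatorname{Re}z\le-\alpha$ which together enclose every eigenvalue once. Its conclusion is

$$
\|e^{tA}\|\le e^{-\alpha t}\sum_{k=1}^s\frac{\operatorname{length}(\Gamma_k)}{2\pi}\max_{z\in\Gamma_k}\|(zI-A)^{-1}\|,\qquad t\ge0. \tag{1}
$$

No eigenvectors are needed, and the user may choose both the clusters and the shapes of the polygons. Write $\operatorname{Box}(A)$ for the infimum of the sum over all such choices. Write $M(A)=\sup_{t\ge0}e^{\alpha t}\|e^{tA}\|$ for the true overshoot.

### 1.2 Motivation and Goal

Estimate (1) shows that the test is sound. The question studied here is the converse: does a system with small overshoot always have a good certificate?

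The difficulty comes from poles spread over many time scales. A contour enclosing all of them combines the length of the fast scale with the resolvent norm of the slow scale. A contour separating them may have to cross a region where the resolvent is very large. The exact outcome of this competition is, up to absolute factors,

$$
\sup_A\frac{\operatorname{Box}(A)}{M(A)}\asymp n^{1/4}e^{\pi\sqrt n}. \tag{2}
$$

Thus the loss is bounded in terms of the dimension alone, but by no polynomial in it.

A small change of the test removes almost all of the loss. If every edge carries its own resolvent bound, the best constant is at most $8en$ times the Kreiss constant, and hence at most $8en\,M(A)$. The linear order is optimal.

The certificates are the finite objects of [Osi26]. The proofs about them use classical analysis, and no constructive validity is claimed for these proofs.

### 1.3 Related Work

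Bounds of the form length times resolvent norm are standard in the theory of pseudospectra [TE05, HB16]. Versions with several contours appear in [Emb22]. No earlier estimate of the ratio in (2) is known to the author. The parallel comparison of similarity bounds with transient peaks is studied in [Sim27].

The Kreiss matrix theorem [Kre62], in the sharp form due to LeVeque–Trefethen and Spijker [LT84, Spi91], states that $M\le enK$, where $K$ is the Kreiss constant. Its proof uses a time-dependent contour outside the stability region and an integration by parts. Vitse [Vit05] extended the linear bound to bounded analytic functions of a matrix. These results do not supply contours on which the resolvent norm has a small integral. Miller [Mil68] did estimate the resolvent on contours inside the stability region, with constants depending on the dimension. Theorem 6.1 obtains the optimal order for such contours. It implies both linear bounds above, with a larger absolute constant.

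Several tools are borrowed. Cancelling the poles of a resolvent by a Blaschke product, and testing sharpness on triangular model matrices, are familiar from [DS06, Sze14, SZ15]. Replacing poles by their moduli is Beurling's projection idea. The nodes $e^{\pi\sqrt j}$, with extra nodes at one end, come from rational approximation of $|x|$ and $x^a$ [New64, Vya75, Gan79], and Lemma 5.2 is a variant of Ganelius' estimate. The diagonal scaling that makes one matrix entry dominate is known from examples for the Kreiss theorem [LT84].

### 1.4 Structure of Work

- Section 2 defines the constants being compared.
- Section 3 bounds how far a region of large resolvent norm can extend from the stability boundary.
- Section 4 builds contours from this bound and proves the upper half of (2).
- Section 5 constructs systems which prove the lower half.
- Section 6 treats the edgewise test.

## 2 Basic Notions

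**Remark 2.1.** This section fixes the notation and moves the stability boundary to the imaginary axis.

**Notation 2.1.** Norms are Euclidean vector norms and the induced operator norms. The letters $c,C$ denote positive absolute constants which may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. At an eigenvalue the resolvent norm is taken to be $+\infty$.

**Definition 2.1. (Overshoot and Kreiss constant)** Fix $\alpha>0$. Let $\mathcal A_n$ be the set of complex $n\times n$ matrices with spectrum in $\operatorname{Re}z<-\alpha$. For $A\in\mathcal A_n$ put

$$
M=\sup_{t\ge0}e^{\alpha t}\|e^{tA}\|,\qquad
K=\sup_{\operatorname{Re}z>-\alpha}(\operatorname{Re}z+\alpha)\|(zI-A)^{-1}\|.
$$

**Definition 2.2. (Certified constants)** A *pole-box datum* is a finite family of pairwise disjoint, positively oriented, simple rational polygons in $\operatorname{Re}z\le-\alpha$. The polygons avoid the spectrum, and every eigenvalue lies inside exactly one of them. Taking infima over all such data, define

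$$
\operatorname{Box}=\inf\sum_{\text{polygons }\Gamma}\frac{\operatorname{length}(\Gamma)}{2\pi}\max_{z\in\Gamma}\|(zI-A)^{-1}\|,
$$

$$
\operatorname{Edge}=\inf\sum_{\text{edges }\gamma}\frac{\operatorname{length}(\gamma)}{2\pi}\max_{z\in\gamma}\|(zI-A)^{-1}\|.
$$

**Remark 2.2.** The contour cluster data of [Osi26] also record polynomial factors, Bezout identities and a residue identity. Classically these exist for every pole-box datum, and they do not affect the constant in (1). The Laplace transform and Cauchy's formula give

$$
1\le K\le M\le\operatorname{Edge}\le\operatorname{Box}.
$$

**Notation 2.2. (Normalization)** Put

$$
T=-A-\alpha I,\qquad R(z)=(zI-T)^{-1},\qquad H=\{\operatorname{Re}z>0\}.
$$

The eigenvalues $\lambda_1,\dots,\lambda_n$ of $T$, listed with multiplicity, lie in $H$. Contours are carried into $\overline H$ by $z\mapsto-z-\alpha$. Then $M=\sup_{t\ge0}\|e^{-tT}\|$, and

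$$
R(w)=-\int_0^\infty e^{wt}e^{-tT}\,dt,\qquad \|R(w)\|\le\frac K{|\operatorname{Re}w|}\qquad(\operatorname{Re}w<0). \tag{3}
$$

All polygons constructed below lie in the open half-plane. A small perturbation therefore makes their vertices rational in the original coordinates.

**Notation 2.3. (Radial kernel)** Put

$$
\kappa(u)=\log\left|\frac{e^u+1}{e^u-1}\right|=2\sum_{k\ge0}\frac{e^{-(2k+1)|u|}}{2k+1}.
$$

This function is even, and it is convex and decreasing on $(0,\infty)$. The series gives

$$
\int_{\mathbb R}\kappa=\frac{\pi^2}2,\qquad \kappa(u)\ge2e^{-|u|},\qquad \kappa(u+v)\le e^{-u}\kappa(v)\quad(u,v>0). \tag{4}
$$

**Example 2.1. (One contour is not enough)** Let $T=\operatorname{diag}(1,b)$ with $b>1$, so that $M=1$. A single contour around both poles has length at least $2(b-1)$. It also meets $[0,1)$, where $\|R\|\ge1$. Hence the one-contour test [Osi26, Theorem 10.3] has unbounded loss already for $n=2$.

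## 3 Resolvent Barriers

**Remark 3.1.** This section studies half-circles centered on the imaginary axis. If all half-circles up to some radius contain a point of large resolvent norm, many eigenvalues are needed to sustain this barrier. Counting them produces the exponent $\pi\sqrt n$.

### 3.1 Pointwise Estimates

**Lemma 3.1. (Resolvent on the axis)** *Let $y\in\mathbb R$ and $d=\min_j|iy-\lambda_j|$. Then $\|R(iy)\|\le2enM/d$.*

*Proof.* Put $\sigma=d/(2n)$. The function

$$
R(w)\prod_j\frac{w-\lambda_j}{w+\bar\lambda_j+2\sigma}
$$

is bounded and analytic in $\operatorname{Re}w>-\sigma$. By (3), its norm on the boundary line is at most $M/\sigma$. The maximum principle gives $\|R(iy)\|\le(M/\sigma)(1+2\sigma/d)^n\le 2enM/d$. ∎

**Notation 3.1.** Put

$$
\delta=n^{-1/2},\qquad p=\frac{\pi}{\pi+2\delta},\qquad \Lambda=\pi\sqrt{n/p}.
$$

Then $0.6<p<1$ and $\pi\sqrt n\le\Lambda\le\pi\sqrt n+1$. For $y\in\mathbb R$ and $r>0$ define

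$$
G_y(r)=\sum_{j=1}^n\kappa\Bigl(p\log\frac r{|\lambda_j-iy|}\Bigr),\qquad V_y(r)=\int_0^rG_y(\rho)\frac{d\rho}\rho.
$$

By (4), each eigenvalue contributes at most $\pi^2/(2p)$ to $V_y(r)$. It contributes at most half of this if $|\lambda_j-iy|\ge r$. In particular, $V_y(r)\le\Lambda^2/2$.

**Lemma 3.2. (Radial resolvent estimate)** *There is an absolute constant $C_0\ge1$ such that, for $y\in\mathbb R$, $z\in\overline H$ and $r=|z-iy|>0$,*

$$
r\|R(z)\|\le C_0M\bigl(n^{1/4}e^{G_y(r)}+n^{1/2}\bigr).
$$

*Proof.* Replacing $T$ by $T-iyI$, assume $y=0$. Assume also $G_0(r)<\infty$. Fix unit vectors $u,v$ and put $F(w)=\langle R(w)u,v\rangle$. By (3) and Plancherel's theorem, $F$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}w<-\sigma$ for every $\sigma>0$, with

$$
\int_{\mathbb R}|F(-\sigma+i\omega)|^2\,d\omega\le\pi M^2/\sigma.
$$

By Carleson's embedding theorem [Gar81, Chapter II], the integral of $|F|^2$ over any line segment in that half-plane is at most an absolute multiple of this boundary integral.

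Let $\Sigma=\{|\arg w|<\pi/2+\delta\}$. Taking $\sigma=a\sin\delta$ gives, for every $a>0$,

$$
\int_{w\in\partial\Sigma,\ a<|w|<2a}|wF(w)|^2\frac{|dw|}{|w|}\le\frac{CM^2}\delta. \tag{5}
$$

The map $\xi=w^p$ sends $\Sigma$ conformally onto $H$. Put $\xi_j=\lambda_j^p$ and

$$
\Psi(\xi)=wF(w)\prod_j\frac{\xi-\xi_j}{\xi+\bar\xi_j}.
$$

This function is bounded and analytic in $H$. Its boundary modulus is $|wF(w)|$.

Now let $\xi=z^p$ and $\beta=\operatorname{Re}\xi/|\xi|$. Since $z\in\overline H$, one has $\beta\ge\sin(p\delta)\ge c\delta$. For real $\eta$ one has $|\xi-i\eta|\ge\beta\max(|\xi|,|\eta|)$, so the Poisson kernel satisfies

$$
\frac{\operatorname{Re}\xi}{|\xi-i\eta|^2}\le\frac1{\beta|\eta|}\min\Bigl(\frac{|\eta|}{|\xi|},\frac{|\xi|}{|\eta|}\Bigr).
$$

Bound $|\Psi(\xi)|^2$ by the Poisson integral of $|\Psi|^2$ and sum (5) over dyadic ranges of $|w|$. This gives $|\Psi(\xi)|^2\le CM^2/(\beta\delta)$.

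Put $X_j=4|\xi||\xi_j|/(|\xi|-|\xi_j|)^2$, so that $\prod_j(1+X_j)=e^{2G_0(r)}$. Since $\beta\le1$,

$$
\prod_j\left|\frac{\xi+\bar\xi_j}{\xi-\xi_j}\right|^2
=\prod_j\Bigl(1+\frac{4\operatorname{Re}\xi\operatorname{Re}\xi_j}{|\xi-\xi_j|^2}\Bigr)
\le\prod_j(1+\beta X_j)\le1+\beta e^{2G_0(r)}.
$$

Therefore $|zF(z)|^2\le CM^2(\delta^{-2}+\delta^{-1}e^{2G_0(r)})$. Take the supremum over $u,v$. ∎

### 3.2 Clearance Radii

**Definition 3.1. (Clearance radius)** For $\tau>0$ and $y\in\mathbb R$, let $r_\tau(y)$ be the least $r\ge0$ such that $\|R\|\le\tau$ on the half-circle $\{z\in\overline H:|z-iy|=r\}$. It exists because $\{\|R\|\le\tau\}$ is closed and $R$ vanishes at infinity. Put

$$
E_\tau=\bigcup_{y\in\mathbb R}\bigl(y-r_\tau(y),\,y+r_\tau(y)\bigr),\qquad Q=2C_0Mn^{1/4},\qquad \ell=\tfrac14\log n.
$$

**Lemma 3.3. (Length of a barrier)** *If $Qn^{1/4}/\tau\le\rho<r_\tau(y)$, then*

$$
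G_y(\rho)\ge\log(\tau\rho/Q). \tag{6}
$$

*If $0<r\le r_\tau(y)$, then*

$$
\tau r\le Q\exp\sqrt{2V_y(r)+\ell^2}\le CQe^\Lambda. \tag{7}
$$

*Proof.* The half-circle of radius $\rho$ contains a point with $\|R\|>\tau$. Lemma 3.2 gives $2\tau\rho/Q\le e^{G_y(\rho)}+n^{1/4}$, which proves (6).

The first inequality in (7) is immediate if $\log(\tau r/Q)\le\ell$. Otherwise, integration of (6) gives $2V_y(r)\ge\log^2(\tau r/Q)-\ell^2$. The second inequality follows from $\sqrt{\Lambda^2+\ell^2}\le\Lambda+\ell^2/(2\Lambda)\le\Lambda+C$. ∎

**Remark 3.2.** Adding (7) over different centers and levels would lose a power of $n$. The next proposition avoids this loss. Nearly extremal barriers must have almost the same center, and so they compete for the same eigenvalues.

**Proposition 3.1. (Total size of barriers)** *If $\mathcal T$ is a set of at most $n$ integer powers of $2$, then*

$$
\sum_{\tau\in\mathcal T}\tau|E_\tau|\le CQe^\Lambda.
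$$

*Proof.* Translate vertically so that $0$ is a median of the numbers $\operatorname{Im}\lambda_j$. For every $y$, at least half of the eigenvalues satisfy $|\lambda_j-iy|\ge|y|$. Hence $2V_y(r)\le\frac34\Lambda^2$ for $0<r\le|y|$. By (7),

$$
\tau\min\{|y|,r_\tau(y)\}\le\theta:=Qn^{1/4}e^{\sqrt3\Lambda/2}. \tag{8}
$$

Call a center $y$ *light* for $\tau$ if $0<r_\tau(y)\le n^2\theta/\tau$. Call it *heavy* if $r_\tau(y)>n^2\theta/\tau$.

*Light centers.* At such a center $\|R(iy)\|>\tau$. By Lemma 3.1, $y$ is within $2enM/\tau$ of some $\operatorname{Im}\lambda_j$. The intervals with light centers therefore contribute at most

$$
2n^2(2enM+n^2\theta)
$$

to the whole sum. This is at most $CQe^\Lambda$, because $\sqrt3/2<1$.

*Heavy centers.* By (8), a heavy center satisfies $|y|\le r_\tau(y)/n^2$. For each level $\tau$ having heavy centers, choose one whose radius $r^*_\tau$ is at least half the supremum of their radii. All intervals with heavy centers then lie in $[-4r^*_\tau,4r^*_\tau]$. It remains to bound $\sum_\tau\tau r^*_\tau$. For bounded $n$ this follows from (7), so assume that $n$ is large.

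Group the levels by the integer $k$ for which $2^k\le r^*_\tau<2^{k+1}$. In an occupied group, let $\tau_k$ be the largest level and $y_k$ its chosen center. The group contributes at most $4\tau_k2^k$.

For $2^{k-1}\le\rho<2^k$ one has $\tau_k\rho/Q\ge n^2\theta/(4Q)\ge n^{1/4}e^{\Lambda/3}$. Thus (6) gives

$$
V_{y_k}(2^k)-V_{y_k}(2^{k-1})\ge\frac{\log2}3\Lambda\ge\frac\Lambda5. \tag{9}
$$

Next, the centers $y_k$ are replaced by $0$. An eigenvalue at distance $d$ from $iy$ contributes

$$
\int_{d/\rho}^\infty\kappa(p\log u)\frac{du}u
$$

to $V_y(\rho)$. Since $p>0.6$, the function $\kappa(p\log u)/u$ has norm at most $C$ in $L^2(0,\infty)$. The Cauchy–Schwarz inequality gives

$$
|V_y(\rho)-V_0(\rho)|\le Cn\sqrt{|y|/\rho}.
$$

For $y=y_k$ and $\rho\in\{2^{k-1},2^k\}$, the right side is at most $C$, because $|y_k|\le4\rho/n^2$. For large $n$, (9) therefore yields

$$
V_0(2^k)-V_0(2^{k-1})\ge\Lambda/6.
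$$

List the occupied groups as $k_0>k_1>\cdots$. The function $V_0$ is increasing and bounded by $\Lambda^2/2$. Hence $V_0(2^{k_m})\le\Lambda^2/2-m\Lambda/6$. Applying (7) once more,

$$
\tau_{k_m}2^{k_m}\le Q\exp\sqrt{\Lambda^2-m\Lambda/3+C+\ell^2}\le CQe^{\Lambda-m/6}.
$$

Summation over $m$ completes the proof. ∎

## 4 Pole Boxes

**Remark 4.1.** At each level $\tau$, the clearance half-circles have an outer envelope on which $\|R\|\le\tau$. The contours of this section bound the regions between consecutive envelopes.

**Lemma 4.1. (Variation of an envelope)** *Let $r:\mathbb R\to[0,\infty)$ be bounded and vanish outside a bounded set. Then*

$$
g(\eta)=\sup_y\sqrt{\bigl(r(y)^2-(\eta-y)^2\bigr)_+}
$$

*is continuous, and its total variation is at most $|\{g>0\}|$.*

*Proof.* The function $g^2$ is a supremum of uniformly Lipschitz functions, so $g$ is continuous. At the points of any finite partition, $g$ is approximated by the envelope of finitely many of the half-circles. It suffices to treat such a finite envelope on one component $(a,b)$ of its positivity set.

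There $g(\eta)^2+\eta^2$ is a maximum of affine functions with slopes $2y$. The envelope thus consists of arcs whose centers increase from left to right. Let $b_k$ be the right endpoint of the half-circle carrying the $k$th arc. Let $v_k$ be the variation obtained by following the envelope up to that arc and then following its half-circle to $b_k$. Then $v_1=b_1-a$.

Consider a junction of two arcs, at position $\eta$ and height $h>0$. A half-circle through this point with center $\eta+d$ has radius $\varrho=\sqrt{h^2+d^2}$ and right endpoint $\eta+d+\varrho$. Its variation to the right of $\eta$ is $h$ if $d\le0$, and $2\varrho-h$ if $d\ge0$.

The derivative of this variation with respect to $d$ is $2d_+/\varrho$. The derivative of the endpoint is $1+d/\varrho$, which is at least as large. Hence $v_{k+1}-v_k\le b_{k+1}-b_k$. The last $v_k$ is therefore at most $b-a$. ∎

**Theorem 4.1. (Existence of pole boxes)** *Every $A\in\mathcal A_n$ satisfies*

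$$
\operatorname{Box}(A)\le Cn^{1/4}e^{\pi\sqrt n}M(A).
$$

*Proof.* By (7), Lemma 4.1 applies to $r_\tau$. Let $g_\tau$ be the resulting envelope. Then $\{g_\tau>0\}=E_\tau$ and $g_{2\tau}\le g_\tau$. Moreover,

$$
\|R(g_\tau(\eta)+i\eta)\|\le\tau\qquad(\eta\in\mathbb R). \tag{10}
$$

Indeed, if $g_\tau(\eta)>0$, this point is a limit of points on clearance half-circles. If $g_\tau(\eta)=0$, then $r_\tau(\eta)=0$.

Let $\lambda$ be an eigenvalue. For large $\tau$ one has $g_\tau=0$. By (10), the graph of $g_\tau$ stays at distance at least $1/\tau$ from $\lambda$, so for small $\tau$ it passes to the right of $\lambda$. There is thus a unique integer power $\tau$ of $2$ with

$$
g_{2\tau}(\operatorname{Im}\lambda)<\operatorname{Re}\lambda<g_\tau(\operatorname{Im}\lambda).
$$

Let $J$ be the component of $\{g_{2\tau}<g_\tau\}$ containing $\operatorname{Im}\lambda$. Assign to $\lambda$ the Jordan domain

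$$
\Omega=\{x+i\eta:\eta\in J,\ g_{2\tau}(\eta)<x<g_\tau(\eta)\}.
$$

The distinct domains obtained in this way are disjoint. They use a set $\mathcal T$ of at most $n$ levels. On the boundary of a domain of level $\tau$ one has $\|R\|\le2\tau$. By Lemma 4.1, the domains of that level have total perimeter at most

$$
2|E_\tau|+\operatorname{Var}g_\tau+\operatorname{Var}g_{2\tau}\le4|E_\tau|.
$$

To obtain polygons, shorten each $J$ slightly and replace the two graphs by fine piecewise affine interpolants, moved slightly inward. Close the ends by two short segments. The resulting polygon lies in $\Omega$ and encloses the same eigenvalues. Its length and resolvent bound exceed those of $\partial\Omega$ by arbitrarily little. Consequently,

$$
\operatorname{Box}\le\frac4\pi\sum_{\tau\in\mathcal T}\tau|E_\tau|.
$$

Proposition 3.1 gives the claim. ∎

## 5 Extremal Systems

**Remark 5.1.** This section joins a fast pole to the stability boundary by a path on which the resolvent is large. A triangular model matrix gives the factor $e^{\pi\sqrt n}$. Dispersion in the impulse response of a second example gives the remaining factor $n^{1/4}$.

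### 5.1 Pole Chains

**Lemma 5.1. (Path obstruction)** *Suppose that a path joins an eigenvalue $\lambda$ of $T$ to the imaginary axis, and that $|z-\lambda|\,\|R(z)\|\ge B$ at all its points outside the spectrum. Then $\operatorname{Box}\ge B/\pi$.*

*Proof.* The contour enclosing $\lambda$ has its interior in $H$, so it meets the path at some point $z$. The ray from $z$ through $\lambda$ meets the contour again beyond $\lambda$. Its length is therefore at least $2|z-\lambda|$. ∎

**Definition 5.1. (Pole chain)** Let $n$ be large, and put $L=\lfloor\pi\sqrt n\rfloor-50$ and $b=e^L$. The *nodes* $s_1,\dots,s_N$ consist of two lists:

1. the numbers $\pi\sqrt k$ for $0\le k\le\lceil L^2/\pi^2\rceil$;
2. the integers $a=0,\dots,L$, each repeated $m_a$ times, where $m_0=m_L=L$ and $m_a=\lceil3\sqrt{L/a}\,\rceil$ otherwise.

Their number satisfies $N\le L^2/\pi^2+9L+2\le(L+50)^2/\pi^2\le n$. Put

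$$
\lambda_j=e^{s_j},\qquad P(z)=\prod_{j=1}^N\frac{z+\lambda_j}{z-\lambda_j}.
$$

**Remark 5.2.** The matrices $T$ below have size $N$. A direct sum with an identity matrix raises the size to $n$ without changing $M$ or decreasing $\|R\|$. Bounded values of $n$ are covered by $\operatorname{Box}\ge M$, after decreasing $c$.

**Lemma 5.2. (Size of the product)** *Let $a\in\{0,\dots,L-1\}$, and let $x\in[e^a,e^{a+1}]$ differ from all $\lambda_j$. Then*

$$
|P(x)|\ge c\,m_a\,x\,\frac{b+x}{b-x}.
$$

*Proof.* Write $x=e^s$, so that $\log|P(x)|=\sum_j\kappa(s-s_j)$.

Consider a gap between consecutive nodes of the first list. If it does not contain $s$, convexity shows that the average of $\kappa(s-\cdot)$ over its two endpoints is at least the mean over the gap. For the gap containing $s$, the same holds up to an additive constant. This follows from $\kappa(u)=\log(1/|u|)+O(1)$ for $|u|\le\pi$.

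The reciprocal length of a gap $[u_0,u_1]$ is $(u_0+u_1)/\pi^2$. This is at least $(2u-\pi)/\pi^2$ for every $u$ in the gap. Using (4), the first list therefore contributes at least

$$
\frac2{\pi^2}\int_0^Lu\,\kappa(s-u)\,du-C
\ \ge\ s-\frac2{\pi^2}\int_L^\infty u\,\kappa(u-s)\,du-C
\ \ge\ s-\frac L2e^{s-L}-C.
$$

The nodes of the second list at $L$ contribute at least $\kappa(L-s)+2(L-1)e^{s-L}$. Those at $a$ contribute at least $m_a\kappa(1)\ge\log m_a$. Add the three contributions and exponentiate. ∎

**Proposition 5.1. (A system without overshoot)** *For every $n$ there is a real $A\in\mathcal A_n$ with $M(A)=1$ and $\operatorname{Box}(A)\ge ce^{\pi\sqrt n}$.*

*Proof.* Let $T$ be lower triangular, with

$$
T_{jj}=\lambda_j,\qquad T_{jk}=2\sqrt{\lambda_j\lambda_k}\quad(j>k).
$$

For $v=(\sqrt{\lambda_j})_j$ one has $T+T^\top=2vv^\top\succeq0$. Hence $M=1$. For real $x\ne0$ outside the spectrum, forward substitution and a telescoping sum give

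$$
(R(x)v)_j=\frac{\sqrt{\lambda_j}}{x-\lambda_j}\prod_{k<j}\frac{x+\lambda_k}{x-\lambda_k},\qquad
\|R(x)v\|^2=\frac{P(x)^2-1}{4x}.
$$

Since $P(-x)=1/P(x)$, it follows that $\|R(x)v\|=|P(x)|\,\|R(-x)v\|$ for $x>0$. The identity $R(x)=(I-2xR(x))R(-x)$ now gives

$$
\|R(x)\|\ge\frac{|P(x)|-1}{2x}.
$$

On $(0,1)$ one has $|P(x)|\ge(1+x)/(1-x)$, so $\|R(x)\|\ge1$. This extends to $x=0$ by continuity. On $[1,b]$ one has $|P|\ge e^{\kappa(1)}>2$, so Lemma 5.2 gives $(b-x)\|R(x)\|\ge cb$. Apply Lemma 5.1 to the segment $[0,b]$. ∎

### 5.2 A Dispersive Transfer Function

**Definition 5.2. (Transfer function)** Put $\gamma_0=\sqrt L$ and $\gamma_a=\sqrt a$ for $1\le a\le L$. Define

$$
h(z)=\sum_{a=0}^L\gamma_a\frac{e^az}{(z+e^a)^3},\qquad F(z)=h(z)P(z),\qquad
f(t)=-\frac1{2\pi}\int_{\mathbb R}F(i\omega)e^{-i\omega t}\,d\omega.
$$

Since $m_a\ge3$, the poles of $h$ cancel in $F$. Thus $F$ is a real rational function with denominator $\prod_j(z-\lambda_j)$ and numerator of degree at most $N-2$.

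**Lemma 5.3. (Bounded impulse response)** *One has $|f(t)|\le C$ for all $t\ge0$.*

*Proof.* By conjugate symmetry and the substitution $\omega=e^s$,

$$
|f(t)|\le\frac1\pi\left|\int_{\mathbb R}q(s)e^{i\Theta(s)}\,ds\right|,
$$

where

$$
q(s)=e^sh(ie^s),\qquad \Theta(s)=2\sum_j\arctan e^{s-s_j}-te^s.
$$

Each of $|q|,|q'|,|q''|$ is at most $CW$, where

$$
W(s)=\sum_a\gamma_a\min\{e^{2(s-a)},e^{a-s}\}.
$$

Put

$$
D(s)=\sum_j\operatorname{sech}(s-s_j),\qquad
\widetilde D(s)=D(s)-D'(s)=\sum_je^{s-s_j}\operatorname{sech}^2(s-s_j).
$$

Then $\Theta'=D-te^s$ and $|D'|,|D''|\le D$. Each of $W,D,\widetilde D$ changes by at most an absolute factor on an interval of length $2$.

Take a smooth partition of unity $\psi(s-k)$, $k\in\mathbb Z$, with $\psi$ supported in $[-1,1]$. Let $I_k$ be the corresponding piece of the integral.

Van der Corput's lemma [Ste93, Chapter VIII, §1] states that, if the second derivative of the phase has modulus at least $\mu$, an oscillatory integral is at most $C\mu^{-1/2}$ times the supremum plus the variation of its amplitude. In the variable $\omega$ one has $d^2\Theta/d\omega^2=-\widetilde D/\omega^2$, and the amplitude is $\psi q/\omega$. Hence

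$$
|I_k|\le CW(k)/\sqrt{\widetilde D(k)}. \tag{11}
$$

*Outer pieces.* For $k<0$, one has $W(k)\le C\sqrt Le^{2k}$ and $\widetilde D(k)\ge Le^{3k}$. For $k>L$, one has $W(k)\le C\sqrt Le^{L-k}$ and $\widetilde D(k)\ge Le^{L-k}$. By (11), these pieces have a bounded sum.

*Inner pieces.* Let $0\le k\le L$. The number $\nu_k$ of nodes in $[k,k+1)$ satisfies $\nu_k\asymp k+m_k$. Consequently,

$$
\nu_{k'}\le C(1+k'-k)\nu_k\qquad(k'\ge k).
$$

The nodes $s_j\ge k$ thus contribute at most $C\nu_k$ to $D(k)$ and at least $c\nu_k$ to $\widetilde D(k)$. Every node $s_j<k$ contributes more to $\widetilde D(k)$ than to $D(k)$. Therefore $\widetilde D\ge cD$ on $[-1,L+1]$. Also,

$$
D(k)\ge\max\{c(1+k),Le^{-k}\},\qquad W(k)\le\sqrt Le^{-k}+C\sqrt{1+k}\le C\sqrt{D(k)}.
$$

In particular, (11) gives $|I_k|\le C$ for each inner piece.

On $[-1,L+1]$ one has $(\log(e^s/D))'=\widetilde D/D\ge c$. Hence only a bounded number of the intervals $[k-1,k+1]$ contain a point with $1/2\le te^s/D(s)\le2$. On every other interval,

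$$
|\Theta'|\ge\tfrac13(D+te^s),\qquad |\Theta''|,|\Theta'''|\le D+te^s.
$$

Two integrations by parts then give $|I_k|\le CW(k)/D(k)^2\le C(1+k)^{-3/2}$. These bounds are summable. ∎

**Theorem 5.1. (Worst-case loss of the pole-box test)** *For every $\alpha>0$ and $n\ge1$,*

$$
c\,n^{1/4}e^{\pi\sqrt n}\le\sup_{A\in\mathcal A_n}\frac{\operatorname{Box}(A)}{M(A)}\le C\,n^{1/4}e^{\pi\sqrt n}.
$$

*The lower bound holds already for real matrices with real spectrum.*

*Proof.* The upper bound is Theorem 4.1.

For the lower bound, consider the path running from $b$ to $1$ along the real axis and then from $1$ to $i$ along the unit circle. The first step is to show that on this path, away from the poles,

$$
|z-b|\,|F(z)|\ge c\sqrt L\,b. \tag{12}
$$

For $x\in[e^a,e^{a+1}]$, all terms of $h(x)$ are positive, so $xh(x)\ge c\gamma_a$. Since $\gamma_am_a\ge\sqrt L$, Lemma 5.2 gives (12) on the segment. On the arc one has $|P|\ge1$, $|z-b|\ge b/2$, and

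$$
|h(z)|\ge\frac{\sqrt L}8-\sum_{a\ge1}\sqrt a\,e^{-2a}\ge c\sqrt L.
$$

This proves (12).

Let $T_0$ be the companion matrix of $\prod_j(z-\lambda_j)$, chosen so that

$$
(zI-T_0)^{-1}e_N=\frac{(1,z,\dots,z^{N-1})^\top}{\prod_j(z-\lambda_j)}.
$$

Then $F(z)=u^\top(zI-T_0)^{-1}e_N$ for a nonzero real vector $u$ orthogonal to $e_N$. After a real change of basis fixing $e_N$, one may assume $u=e_1$. By (3) and Fourier inversion, the $(1,N)$ entry of $e^{-tT_0}$ is $f(t)$.

For $\eta\ge1$, put $S=\operatorname{diag}(\eta,1,\dots,1,\eta^{-1})$ and $T=ST_0S^{-1}$. Conjugation by $S$ multiplies the $(1,N)$ entry by $\eta^2$ and every other entry by at most $\eta$. Since $e^{-tT_0}$ is bounded for $t\ge0$, Lemma 5.3 gives $M\le C\eta^2$ for sufficiently large $\eta$.

On the other hand, $\|R(z)\|\ge\eta^2|F(z)|$. By (12) and Lemma 5.1,

$$
\operatorname{Box}/M\ge c\sqrt L\,e^L\ge c\,n^{1/4}e^{\pi\sqrt n}.\qquad∎
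$$

**Remark 5.3. (Giving up the margin does not help)** In both examples, the path extends by some length $\varepsilon>0$ beyond the imaginary axis, with the lower bound reduced by at most one half. Replacing $T$ by $(\alpha/\varepsilon)T$ preserves $M$ and the products $|z-\lambda|\,\|R(z)\|$. In the original coordinates, the rescaled path reaches $\operatorname{Re}z=0$. The lower bounds therefore persist when the contours need only lie in the closed left half-plane.

## 6 Edgewise Certificates

**Remark 6.1.** This section shows that the superpolynomial loss comes from using one resolvent bound for a whole contour. The Kreiss estimate is reflected across the stability boundary. It survives, up to a factor $e$, outside a set of capacity less than $2n$, and this set can be surrounded by curves of small hyperbolic length.

**Notation 6.1. (Green potential and capacity)** For a positive measure $\nu$ on $H$, put

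$$
U^\nu(z)=\int\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|d\nu(\zeta).
$$

The Green capacity of a compact set $S\subset H$ has the two classical descriptions [Bag67, Lan72]

$$
\begin{aligned}
\operatorname{cap}S&=\sup\{\rho(S):\rho\ge0,\ \operatorname{supp}\rho\subset S,\ U^\rho\le1\text{ on }H\}\\
&=\inf\Bigl\{\frac1{2\pi}\int_H|\nabla\varphi|^2:\varphi\in C_c^\infty(H),\ \varphi\ge1\text{ on }S\Bigr\}.
\end{aligned}
$$

**Lemma 6.1. (Reflected Kreiss estimate)** *The set*

$$
S=\{z\in H:\operatorname{Re}z\,\|R(z)\|\ge eK\}
$$

*is compact, contains the spectrum, and satisfies $\operatorname{cap}S\le2n-1$.*

*Proof.* The function $\operatorname{Re}z\,\|R(z)\|$ tends to zero uniformly at the imaginary axis. Its upper limit at infinity is at most $1$. Hence $S$ is compact, and it clearly contains the spectrum.

The function $v(z)=\log\|\operatorname{adj}(zI-T)\|$ is subharmonic in $\mathbb C$. It equals $(n-1)\log|z|+o(1)$ at infinity, so its Riesz measure $\mu$ has mass $n-1$. The representation of subharmonic functions of logarithmic growth [HK76, Theorem 4.2] gives, for $z\in H$ outside the spectrum,

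$$
v(z)-v(-\bar z)=\int\log\left|\frac{z-w}{z+\bar w}\right|d\mu(w).
$$

The integrand is nonpositive when $\operatorname{Re}w\ge0$. Reflect the remaining part of $\mu$ into $H$ by $w\mapsto-\bar w$, and add a unit mass at each $\lambda_j$. The resulting measure $\nu$ has mass at most $2n-1$. The adjugate formula for $R$ now gives

$$
\|R(z)\|\le e^{U^\nu(z)}\|R(-\bar z)\|\le\frac{Ke^{U^\nu(z)}}{\operatorname{Re}z}.
$$

Thus $U^\nu\ge1$ on $S$. If $\rho$ is supported on $S$ and $U^\rho\le1$, then

$$
\rho(S)\le\int U^\nu\,d\rho=\int U^\rho\,d\nu\le2n-1.\qquad∎
$$

**Theorem 6.1. (Kreiss theorem with fixed contours)** *Every $A\in\mathcal A_n$ satisfies*

$$
\operatorname{Edge}(A)\le8en\,K(A)\le8en\,M(A).
$$

*For every $n$ there is a diagonal $A\in\mathcal A_n$ with $K(A)=M(A)=1$ and $\operatorname{Edge}(A)\ge n$.*

*Proof.* By Lemma 6.1, there is $\varphi\in C_c^\infty(H)$ with $\varphi\ge1$ on $S$ and $\int|\nabla\varphi|^2<4\pi n$. Write $x=\operatorname{Re}z$ and put

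$$
\mathcal L(s)=\int_{\{\varphi=s\}}\frac{|dz|}x.
$$

The coarea formula, the Cauchy–Schwarz inequality and Hardy's inequality $\int_H\varphi^2/x^2\le4\int_H|\nabla\varphi|^2$ give

$$
\int_0^1s\,\mathcal L(s)\,ds\le\int_H\frac{|\varphi|\,|\nabla\varphi|}x\le2\int_H|\nabla\varphi|^2<8\pi n.
$$

By Sard's theorem, some regular value $s\in(0,1)$ has $\mathcal L(s)<16\pi n$. Its level set consists of finitely many disjoint smooth Jordan curves in $H\setminus S$, which separate $S$ from infinity.

Keep the outermost curves, and call their union $\Gamma$. Every eigenvalue lies inside exactly one of them, and

$$
\frac1{2\pi}\int_\Gamma\|R(z)\|\,|dz|\le\frac{eK}{2\pi}\mathcal L(s)<8enK.
$$

The edgewise sums of fine inscribed polygons converge to the left side. This proves the upper bound.

For the last assertion, let $T$ be diagonal with $\lambda_j=1+2000\,ij$. Then $K=M=1$, and the open discs of radius $1000$ about the eigenvalues are disjoint.

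The contour enclosing $\lambda_j$ passes within distance $1$ of it. If it stays in the $j$th disc, the integral of $|dz|/|z-\lambda_j|$ along it is at least $2\pi$. If it leaves the disc, the part of this integral inside the disc is at least $\log1000>2\pi$. Since $\|R(z)\|\ge1/|z-\lambda_j|$, each disc contributes at least $1$ to the edgewise sum. ∎

**Remark 6.2.** The edgewise test uses the same kind of data as the pole-box test: rational polygons and finitely many resolvent bounds. Theorem 6.1 controls the constant it returns. No bound on the number of edges, or on the cost of finding them, is asserted.

## 7 Statement of AI Use

This manuscript was written by an AI system. Its proofs have not been refereed or machine-checked.
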